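# Randomized block Krylov iteration: Sharp mean-square error bounds for every matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the error of randomized block Krylov iteration by the solution of a deterministic fixed-point equation in the singular values. The bound controls each singular vector and each Schatten $p$-norm with $p\ge2$. It has constant one, it places no condition on the matrix or the depth, and it gives up only $O(\log k)$ of the $k$ starting vectors. Lower bounds show that the same equation describes the true singular vector and Frobenius-norm errors of every matrix, up to a constant factor and an adjustment of the block size. Together with a companion result for the randomized SVD and subspace iteration, the bound implies the main expectation bounds of Tropp and Webber for these algorithms, and it can be exponentially smaller.

## 1. Motivation

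The randomized SVD (`RSVD`), randomized subspace iteration (`RSI`), and randomized block Krylov iteration (`RBKI`) build a low-rank approximation $\hat A$ of a matrix $A$. They use $m$ multiplications with $A$ or $A^*$, starting from $k$ Gaussian vectors. Tropp and Webber [TW23, Thms. 8.1, 9.1] compare the output with a best rank-$r$ approximation $\lfloor A\rfloor_r$. For $r\le k-2$ and $2\le p\le\infty$, they prove that `RSVD` satisfies
$$
\mathbb E\|A-\hat A\|_p^2\le\|A-\lfloor A\rfloor_r\|_p^2+\frac r{k-r-1}\|A-\lfloor A\rfloor_r\|_{\rm F}^2, \tag{1.1}
$$
and that `RBKI` satisfies the gapless bound
$$
\log\frac{\mathbb E\|A-\hat A\|^2}{\sigma_{r+1}^2}\le\frac1{4(m-2)^2}\log^2\Big(4+\frac{4r}{k-r-1}\sum_{j>r}\frac{\sigma_j^2}{\sigma_{r+1}^2}\Big). \tag{1.2}
$$
They also obtain gapped bounds [TW23, Thm. 9.2].

None of these estimates can fall below $\sigma_{k-1}^2$, although the `RBKI` approximation has rank about $km/2$. Each proof follows one polynomial filter, while the algorithm uses all polynomials of the allowed degree together. We therefore ask:

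> Given the singular values of $A$, the block size, and the depth, what error does `RBKI` actually make?

## 2. Error bounds from a fixed-point equation: Overview

### 2.1. Framework

Let $\sigma_1\ge\dots\ge\sigma_N>0$ be the nonzero singular values. By rotational invariance [TW23, Lem. 8.3], we may take $A=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ with a Gaussian starting matrix $\Omega\in\mathbb R^{N\times k}$. Each algorithm has a *filter space* $\mathcal F$ of dimension $q$.

| Algorithm | Basis of $\mathcal F$ | $q$ |
|---|---|---|
| `RSI` (`RSVD` if $m=2$) | $\sigma^{m-1}$ | $1$ |
| `RBKI` | $\sigma^{m-1},\sigma^{m-3},\dots$ (positive powers) | $\lfloor m/2\rfloor$ |
| `NysSI` (`NysSVD` if $m=1$) | $\sigma^{m-1/2}$ | $1$ |
| `NysBKI` | $\sigma^{1/2},\sigma^{3/2},\dots,\sigma^{m-1/2}$ | $m$ |

The last two rows are the Nyström methods of [TW23] for positive-semidefinite (psd) matrices.

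The approximation space is spanned by the columns of $\phi(A)\Omega$ for $\phi\in\mathcal F$. Let $Q$ project onto its orthogonal complement. Then $Q_{ii}$ is the squared sine of the angle between the $i$th singular vector and the approximation space.

For `RSVD`, `RSI`, and `RBKI`, we have $\|A-\hat A\|_p=\|QA\|_p$, so $\|A-\hat A\|_{\rm F}^2=\sum_i\sigma_i^2Q_{ii}$. For the Nyström methods, $A-\hat A=A^{1/2}QA^{1/2}$. Their trace-norm error is $\sum_i\sigma_iQ_{ii}$, and $\|A-\hat A\|_p=\|QAQ\|_p\le\|QA\|_p$.

For any numbers $0\le a_i\le\sigma_i^2$ and any $p\ge2$, the triangle inequality gives
$$
\|A-\hat A\|_p^2\le\|QA^2Q\|_{p/2}\le\|a\|_{p/2}+\sum\nolimits_i(\sigma_i^2-a_i)Q_{ii}. \tag{2.1}
$$
Hence bounds $\mathbb EQ_{ii}\le d_i\le 1$ imply $\mathbb E\|A-\hat A\|_p^2\le\mathcal E_p(d)$, where
$$
\mathcal E_p(d)=\min_{0\le a_i\le\sigma_i^2}\Big\{\|a\|_{p/2}+\sum\nolimits_i(\sigma_i^2-a_i)d_i\Big\}.
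$$
In particular, $\mathcal E_2(d)=\sum_i\sigma_i^2d_i$.

### 2.2. Theoretical analysis

For $\kappa>0$, let $D(\kappa)$ be the largest solution in $[0,1]^N$ of
$$
D_i=\min_{\phi\in\mathcal F}\Big\{(1-\phi(\sigma_i))^2+\frac1\kappa\sum_{j=1}^ND_j\,\phi(\sigma_j)^2\Big\},\qquad i=1,\dots,N. \tag{2.2}
$$
The filter for the $i$th singular vector should be near one at $\sigma_i$ and small at each other $\sigma_j$. The weight $D_j$ removes the penalty at $\sigma_j$ when the $j$th singular vector is itself well captured. Iterating (2.2) from $(1,\dots,1)$ gives a sequence that decreases to $D(\kappa)$.

For $k\ge5$, define the *effective block size*
$$
\kappa_k=k-4-2\log(k/2-1).
$$
For example, $\kappa_{100}>88$ and $\kappa_{1000}>983$. Our main result, Theorem 5.1, shows for every matrix and every depth that
$$
\mathbb EQ_{ii}\le D_i(\kappa_k),\qquad\mathbb E\|A-\hat A\|_p^2\le\mathcal E_p(D(\kappa_k)).
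$$
In the other direction, Theorem 6.1 shows that
$$
\mathbb EQ_{ii}\ge\tfrac1{16}D_i(K)\qquad\text{for some }K=k+O(q\log(2kq)).
$$
Once $k$ exceeds a polylogarithmic threshold, a similar lower bound holds with $K=(1+\eta)k$ at every depth. Weighted sums of these estimates give two-sided bounds for the Frobenius-norm error of `RBKI` and the trace-norm error of `NysBKI`. For the other norms, we prove only upper bounds.

### 2.3. Plan for the paper

Section 3 reviews earlier work. Section 4 treats algorithms with one filter, section 5 treats Krylov algorithms, and section 6 proves the lower bounds. Two technical proofs appear in the appendices.

### 2.4. Notation

Matrices are real, $^*$ is the transpose, and $\preccurlyeq$ is the psd order. Gaussian vectors and matrices have independent standard normal entries. The norm $\|\cdot\|_p$ is the Schatten norm of a matrix or the $\ell_p$ norm of a vector, and $\|\cdot\|$ is the spectral or Euclidean norm. We write $e_s(\lambda)$ for the $s$th elementary symmetric polynomial and $\lambda_{-i}$ for $\lambda$ without its $i$th entry. For a function of a symmetric matrix, $\partial_Cf=\operatorname{tr}(C\nabla f)$ is the derivative in the direction $C$.

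## 3. History

The analysis behind (1.1) goes back to Halko, Martinsson, and Tropp [HMT11], and the $m^{-2}$ rate in (1.2) to Musco and Musco [MM15]. Much subsequent work concerns the worst case. Epperly and Webber [EW26] found the exact worst-case Frobenius error of `RSVD`. They also note that the gap between this bound and the error on a given spectrum is poorly understood. Worst-case matrix–vector complexity is studied in [BN23, Z+26].

Target ranks above the block size are treated in [MMM24, CEMMR25, KS26], with estimates that depend on minimum gaps. The closest of these to our approach is Kressner and Shao [KS26]. They use Cramer's rule to express the error through ratios of random determinants, and they estimate numerators and denominator separately. This yields the optimal gap exponent, with a prefactor that is exponential in the target rank. We keep the ratio intact.

For `RSVD`, (2.2) reduces to the formula of Dereziński, Liang, Liao, and Mahoney [DLLM20], who justify it when the stable rank exceeds the block size. See also [DR22], and the analysis of one fixed filter in [AGH25]. For general $q$, (2.2) is an instance of the standard deterministic-equivalent equation for matrices with independent rows; see [Lou21] and its references. Results of that type bound the additive error in a regularized resolvent. Here the regularizer vanishes and $D_i$ may be exponentially small, so we need an inequality with no remainder term. To our knowledge, no such inequality was available for `RBKI`.

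Our proof borrows two ideas. Writing a reciprocal determinant as a Gaussian integral is a classical device of random matrix theory. Controlling logarithmic derivatives of expected determinants through real stability is the barrier method of Marcus, Spielman, and Srivastava [MSS15].

## 4. Analysis of single-filter algorithms

When $q=1$, an elementary argument determines the error to within two starting vectors.

**Theorem 4.1 (Single-filter error).** *Let $\mathcal F=\operatorname{span}\{\phi\}$ with $\lambda_j=\phi(\sigma_j)^2>0$, and set $\omega_i(s)=e_s(\lambda_{-i})/e_s(\lambda)$. If $2\le k<N$, then*
$$
\mathbb EQ_{ii}\le\omega_i(k-2).
$$
*If also $N\ge k+2$, then $\mathbb EQ_{ii}\ge\omega_i(k+2)$. In that case `RSVD`, for which $\lambda_j=\sigma_j^2$, satisfies*
$$
(k+3)\frac{e_{k+3}(\lambda)}{e_{k+2}(\lambda)}\le\mathbb E\|A-\hat A\|_{\rm F}^2\le(k-1)\frac{e_{k-1}(\lambda)}{e_{k-2}(\lambda)}.
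$$

The outer expressions are the errors of volume sampling with $k+2$ and $k-2$ columns [DRVW06]. A link between block sizes $k$ and $k-1$, similar to the one below, appears in [DR22].

*Proof.* We prove the upper bound by induction on $k$. For $k=2$, it says that $\mathbb EQ_{ii}\le1$.

For $k\ge3$, multiply $\Omega$ on the right by an orthogonal matrix, depending only on row $i$, so that this row becomes $(0,\dots,0,\chi)$. The other rows remain Gaussian and independent of $\chi$, and $\mathbb E\chi^{-2}=1/(k-2)$. Delete row $i$ of $\phi(A)\Omega$, and let $S$ be the squared distance from the last column to the span of the others. Then
$$
Q_{ii}=\min_c\{(1-c\sqrt{\lambda_i}\chi)^2+c^2S\}=\frac{S/\chi^2}{S/\chi^2+\lambda_i}.
$$
Averaging over the last column and applying the induction hypothesis, we find
$$
\mathbb ES\le\sum_{j\ne i}\lambda_j\frac{e_{k-3}(\lambda_{-i,-j})}{e_{k-3}(\lambda_{-i})}=(k-2)\frac{e_{k-2}(\lambda_{-i})}{e_{k-3}(\lambda_{-i})}.
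$$
The upper bound follows from Jensen's inequality for $x\mapsto x/(x+\lambda_i)$ and the identity $e_s(\lambda)=e_s(\lambda_{-i})+\lambda_ie_{s-1}(\lambda_{-i})$.

The range of $Q$ is $\phi(A)^{-1}\operatorname{range}(\Omega)^\perp$. It has the law of the approximation space for the weights $1/\lambda_j$ and block size $N-k$. The upper bound for that problem reads
$$
1-\mathbb EQ_{ii}\le\frac{e_{N-k-2}(1/\lambda_{-i})}{e_{N-k-2}(1/\lambda)}=\frac{\lambda_ie_{k+1}(\lambda_{-i})}{e_{k+2}(\lambda)}=1-\omega_i(k+2).
$$
Last, $\sum_i\lambda_i\omega_i(s)=(s+1)e_{s+1}(\lambda)/e_s(\lambda)$. ∎

Enlarging $\mathcal F$ decreases $Q_{ii}$, so the upper bound also applies to a Krylov algorithm with any $\phi\in\mathcal F$. We first delete the indices where $\phi(\sigma_j)=0$. If at most $k$ indices remain, their errors vanish almost surely.

## 5. Analysis of Krylov algorithms

We now use the whole filter space. The next theorem is the main result, and it is proved in section 5.4.

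**Theorem 5.1 (Fixed-point error bound).** *Consider any algorithm in section 2.1, applied to any matrix at any depth, with block size $k\ge5$. Let $\nu\ge1$ be an integer for which $\kappa=\kappa_k-2(\nu-1)>0$. Then, for every $i$ and every $2\le p\le\infty$,*
$$
(\mathbb EQ_{ii}^\nu)^{1/\nu}\le D_i(\kappa),\qquad\big(\mathbb E\|A-\hat A\|_p^{2\nu}\big)^{1/\nu}\le\mathcal E_p(D(\kappa)).
$$

By Markov's inequality, the squared error exceeds $t\,\mathcal E_p(D(\kappa))$ with probability at most $t^{-\nu}$.

The following consequence of our analysis shows the size of the possible gain. Its proof is in Appendix B. The parameter $\Lambda$ measures how many singular values share a common scale.

**Corollary 5.2 (Using the full rank).** *Let $\Lambda=\sup_{t>0}\sum_j\min\{\sigma_j^2/t,\,t/\sigma_j^2\}$. Choose an integer $b$ with $2\Lambda\le b\le\kappa_k-10\Lambda$ and $qb<N$. Then `RBKI` with $m=2q$ satisfies*
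$$
\mathbb E\|A-\hat A\|_{\rm F}^2\le k\,\sigma_{qb+1}^2.
$$

For $\sigma_j={\rm e}^{-\gamma j}$, we have $\Lambda\le2+1/\gamma$. When $k$ is large, the bound is $k\,{\rm e}^{-2\gamma q(k-O(\log k+1/\gamma))}$. The exponent is asymptotically optimal among approximations of rank $kq$. By comparison, (1.2) stays above ${\rm e}^{-2\gamma(k-1)}$ at every depth.

### 5.1. Overview of technical approach

The block Krylov matrix has independent Gaussian rows, and $Q_{ii}$ is a ratio of two Gram determinants. We write the reciprocal of the denominator as a Gaussian integral over two vectors. When those vectors are fixed, the rows are still independent, and each has lost at most two of its $k$ dimensions. This leaves a ratio of *expected* determinants, which we bound by a barrier argument in continuous time.

### 5.2. Ridge formulation

Choose a basis $\phi_1,\dots,\phi_q$ of $\mathcal F$, and let $g_j^*$ be the $j$th row of $\Omega$. Set
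$$
v_j=(\phi_1(\sigma_j),\dots,\phi_q(\sigma_j))^*,\qquad z_j=v_j\otimes g_j\in\mathbb R^{kq}.
$$
The approximation space is the range of the matrix with rows $z_j^*$. In sections 5.2–5.4, the vectors $v_j\in\mathbb R^q$ may be arbitrary.

For a psd *ridge* $M_0\in\mathbb R^{q\times q}$, put $W=M_0\otimes I+\sum_jz_jz_j^*$ and $W_{-i}=W-z_iz_i^*$. Define
$$
Q_i=\min_w\{(1-z_i^*w)^2+w^*W_{-i}w\}.
$$
Then $Q_i=Q_{ii}$ when $M_0=0$. When $M_0\succ0$,
$$
Q_i=(1+z_i^*W_{-i}^{-1}z_i)^{-1}=1-z_i^*W^{-1}z_i. \tag{5.1}
$$
The ridge version of (2.2) is $D=F(D)$, where
$$
F(D)_i=\min_w\{(1-v_i^*w)^2+\kappa^{-1}w^*Mw\},\qquad M=M_0+\sum\nolimits_jD_jv_jv_j^*.
$$
When $M_0\succ0$, it reads
$$
D_i=(1+\kappa\,v_i^*M^{-1}v_i)^{-1}. \tag{5.2}
$$

The map $F$ is monotone on $[0,1]^N$. Being an infimum of increasing affine functions, it commutes with decreasing limits in $D$ and $M_0$. Therefore the iterates of $(1,\dots,1)$ decrease to a fixed point that dominates every $D'\in[0,1]^N$ with $D'\le F(D')$. This largest fixed point decreases with $\kappa$ and increases with $M_0$.

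For $M_0=\varepsilon I$ and $\varepsilon\downarrow0$, the largest fixed point decreases to a solution of (2.2) that dominates $D(\kappa)$, hence to $D(\kappa)$. Likewise, $Q_i\downarrow Q_{ii}$. Thus it suffices to work with $M_0\succ0$. For invertible $S$, the change of basis $v_j\mapsto Sv_j$, $M_0\mapsto SM_0S^*$ affects neither $Q_i$ nor $D_i$.

### 5.3. From expected determinants to expected errors

We need the following estimate for expected determinants, which is proved in Appendix A.

**Lemma 5.3 (Barrier bound).** *Let $h>2$ and $C_0\succcurlyeq0$. Let $z_j$ be finitely many independent random vectors with $\mathbb Ez_jz_j^*=C_j$ and $\operatorname{tr}C_j\ge h\|C_j\|$. Suppose that*
$$
C_0+\sum\nolimits_{j\ge1}\frac{C_j}{1+\|C_j\|}\preccurlyeq\big(h-2-2\log(h/2)\big)I.
$$
*Then $f(Y)=\mathbb E\det(Y+\sum_jz_jz_j^*)$ satisfies $\nabla\log f(2I+C_0)\succcurlyeq I/h$.*

For $h=k-2$, the constant in the hypothesis equals $\kappa_k$. We next transfer the conclusion to expected ratios.

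**Lemma 5.4 (Ratios of determinants).** *Let $z_j=v_j\otimes g_j$ for $j\le n+1$, with independent Gaussian vectors $g_j\in\mathbb R^k$. Suppose that*
$$
M_0+\sum\nolimits_{j\le n}\frac{v_jv_j^*}{1+\|v_j\|^2}\preccurlyeq\kappa_kI,
$$
*and set $W_l=2I+M_0\otimes I+\sum_{j\le l}z_jz_j^*$. Then, for $0\le l\le n$,*
$$
\mathbb E\frac{\det W_l}{\det W_{n+1}}\le\prod_{j=l+1}^{n+1}\frac1{1+\|v_j\|^2},\qquad\mathbb EW_n^{-1}\succcurlyeq\frac I{k-2}.
$$

*Proof.* Start from the identity
$$
\frac1{\det W_{n+1}}=(2\pi)^{-kq}\int_{\mathbb R^{kq\times2}}\exp\big(-\tfrac12\operatorname{tr}X^*W_{n+1}X\big)\,dX.
$$
The integrand depends on $g_j$ only through the factor $\exp(-\|X_j^*g_j\|^2/2)$, where $X_j=(v_j\otimes I)^*X\in\mathbb R^{k\times2}$. Let $\mathbb E_X$ be the expectation under which the $g_j$ are independent with laws $\mathcal N(0,(I+X_jX_j^*)^{-1})$. By Tonelli's theorem, there is a positive measure $\mu$ such that every nonnegative function $R$ of the $g_j$ satisfies
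$$
\mathbb E\frac R{\det W_{n+1}}=\int\mathbb E_X[R]\,\mu(dX). \tag{5.3}
$$

The matrix $(I+X_jX_j^*)^{-1}\preccurlyeq I$ has at least $k-2$ eigenvalues equal to one. Hence $C_j=\mathbb E_Xz_jz_j^*$ satisfies
$$
C_j\preccurlyeq v_jv_j^*\otimes I,\qquad\|C_j\|=\|v_j\|^2,\qquad\operatorname{tr}C_j\ge(k-2)\|v_j\|^2.
$$
So Lemma 5.3, with $h=k-2$ and $C_0=M_0\otimes I$, applies to $z_1,\dots,z_l$ for every $X$ and every $l\le n$. A determinant is affine under a rank-one update, and therefore
$$
\mathbb E_X\det(W_l+uu^*)\ge\Big(1+\frac{\|u\|^2}{k-2}\Big)\mathbb E_X\det W_l\qquad\text{for every fixed }u. \tag{5.4}
$$
Averaging over $u=z_{l+1}$ gives $\mathbb E_X\det W_{l+1}\ge(1+\|v_{l+1}\|^2)\,\mathbb E_X\det W_l$. We chain these inequalities and integrate against $\mu$. The first claim follows, because (5.3) gives $\int\mathbb E_X\det W_{n+1}\,\mu(dX)=1$.

For the second claim, take $v_{n+1}=0$ and integrate (5.4) with $l=n$. The result is $\mathbb E(1+u^*W_n^{-1}u)\ge1+\|u\|^2/(k-2)$. ∎

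### 5.4. Filter banks

We can now bound the error using any family of filters that satisfies one matrix inequality.

**Proposition 5.5 (Filter banks).** *Let $\nu\ge1$ be an integer, let $M_0\succcurlyeq0$, and suppose that*
$$
M_0+\sum\nolimits_j\frac{v_jv_j^*}{1+\|v_j\|^2}\preccurlyeq(\kappa_k-2\nu+2)I.
$$
*Then $(\mathbb EQ_i^\nu)^{1/\nu}\le(1+\|v_i\|^2)^{-1}$ for every $i$. If $M_0\succ0$, then also $\mathbb EW^{-1}\succcurlyeq I/(k-2)$.*

*Proof.* The last claim follows from Lemma 5.4, since $W^{-1}\succcurlyeq(2I+W)^{-1}$.

Set $B=(v_i\otimes I)^*(2I+W_{-i})^{-1}(v_i\otimes I)$. This matrix is independent of $g_i$, and $Q_i\le(1+g_i^*Bg_i)^{-1}$. Draw independent Gaussians $G\in\mathbb R^{k\times2\nu}$ and $\xi\in\mathbb R^{2\nu}$. We evaluate $\mathbb E\exp({\rm i}\,g_i^*B^{1/2}G\xi)$ twice, once by integrating out $(\xi,G)$ and once by integrating out $(g_i,\xi)$. Together with Jensen's inequality, this gives
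$$
\mathbb E(1+g_i^*Bg_i)^{-\nu}=\mathbb E\det(I+G^*BG)^{-1/2}\le\big(\mathbb E\det(I+G^*BG)^{-1}\big)^{1/2}.
$$

Apply Lemma 5.4 to the list $(v_j)_{j\ne i}$ followed by $2\nu$ copies of $v_i$, paired with the columns of $G$. The hypothesis of that lemma ignores the last copy, and our assumption already counts one copy. Each of the other $2\nu-2$ copies adds at most $I$, so the hypothesis holds. With $l=N-1$, the ratio of determinants equals $\det(I+G^*BG)^{-1}$. Its mean is therefore at most $(1+\|v_i\|^2)^{-2\nu}$. ∎

*Proof of Theorem 5.1.* Take $M_0\succ0$, and let $D$ be the largest solution of (5.2). Change basis so that $M=\kappa I$. Then $D_j=(1+\|v_j\|^2)^{-1}$, and the definition of $M$ becomes the hypothesis of Proposition 5.5. Hence $(\mathbb EQ_i^\nu)^{1/\nu}\le D_i$. Removing the ridge proves the first claim. The second follows from (2.1) and Minkowski's inequality. ∎

### 5.5. Comparison with the gapped and gapless bounds

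We check that the new estimates imply the old ones. Fix $\phi\in\mathcal F$ and indices $i\le s$, and put $\lambda_j=\phi(\sigma_j)^2$ and $\tau=\sum_{j>s}\lambda_j$. Let $d_i$ be the bound on $\mathbb EQ_{ii}$ from Theorem 4.1 or from Theorem 5.1. Set $\kappa=k-1$ in the first case and $\kappa=\kappa_k$ in the second. If $\kappa>s$, we claim that
$$
\lambda_id_i\le\tau/(\kappa-s). \tag{5.5}
$$

In the first case, every set of $k-2$ indices that avoids $i$ has at least $k-1-s$ members above $s$. Thus $(k-1-s)e_{k-2}(\lambda_{-i})\le\tau e_{k-3}(\lambda_{-i})$, which gives (5.5). In the second case, put $y=\kappa^{-1}\sum_jD_j\lambda_j$. Testing (2.2) with multiples of $\phi$ gives $D_j\lambda_j\le y$ for all $j$. Hence $\kappa y\le sy+\tau$, and (5.5) follows.

For $r\le s$, choose $a_i=0$ when $i\le r$ and $a_i=\sigma_i^2$ otherwise. Then
$$
\mathcal E_p(d)\le\|A-\lfloor A\rfloor_r\|_p^2+\frac\tau{\kappa-s}\sum_{i\le r}\frac{\sigma_i^2}{\phi(\sigma_i)^2}.
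$$
With $\kappa=k-1$, the choice $\phi(\sigma)=\sigma$ and $s=r$ gives (1.1). The power filter $\sigma^{m-1}$ and the Chebyshev filter $\sigma T_{m-2}(\sigma/\sigma_{s+1})$ used in [TW23] give the gapped bounds for `RSI` and `RBKI`. (Their index $s$ is our $s+1$.)

For the gapless bounds, normalize $\sigma_{r+1}=1$, take $s=r$, and use the same filters. The function $f(x)=\phi(\sqrt x)^2$ is a polynomial with all roots in $[0,1)$, so it is convex and increasing on $[1,\infty)$. Also $f(1)=1$, and $f(x)\le x$ on $[0,1]$. Put $\rho=\sum_{j>r}\sigma_j^2/(\kappa-r)$, and define $x_0\ge1$ and $t$ by
$$
f(x_0)=1+r\rho,\qquad t=x_0-r\rho/f'(x_0).
$$
Convexity gives $f(x)\ge1+f'(x_0)(x-t)$ for $x\ge1$, and in particular $t\ge1$. With $a_i=\min\{\sigma_i^2,t\}$, the estimate (5.5) yields
$$
\mathcal E_\infty(d)\le t+\rho\sum_{i\le r}\frac{(\sigma_i^2-t)_+}{f(\sigma_i^2)}\le t+\frac{r\rho}{f'(x_0)}=x_0.
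$$
For `RSI`, $x_0=(1+r\rho)^{1/(m-1)}$. For `RBKI`, $T_{m-2}(\sqrt{x_0})^2\le1+r\rho$. The inequalities $\operatorname{arcosh}x\le\log(2x)$ and $\cosh x\le{\rm e}^{x^2/2}$ then give (1.2) when $\kappa=k-1$.

Thus the better of our two bounds is never worse than the expectation bounds for `RSVD`, `RSI`, and `RBKI` in [TW23, Thms. 8.1, 9.1, 9.2]. Theorem 5.1 alone recovers those bounds with $\kappa_k$ in place of $k-1$.

## 6. Lower bounds

In this section, we show that (2.2) describes the true error on each individual matrix.

**Theorem 6.1 (Sharpness).** *Consider any algorithm in section 2.1, applied to any matrix at any depth.*

1. *If $k\ge5$, then $\sum_i|D_i(\kappa_k)-\mathbb EQ_{ii}|\le(k-\kappa_k)q$.*
2. *If an integer $K\ge5$ satisfies $K-k\ge8(K-\kappa_K)q+2$, then $\mathbb EQ_{ii}\ge D_i(K)/16$ for every $i$.*
3. *There is a universal constant $C$ with the following property. If $0<\eta\le1$ and $k\ge C\eta^{-4}\log^3(N+kq)$, then $\mathbb EQ_{ii}\ge\eta^2D_i((1+\eta)k)/32$ for every $i$.*

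Part 1 says that the total slack in Theorem 5.1 is an $O(k^{-1}\log k)$ fraction of the $kq$ dimensions available to the algorithm. In part 2, we can take $K=k+O(q\log(2kq))$.

*Proof.* We work with a positive ridge, which we remove at the end of each part.

*Part 1.* Let $\kappa=\kappa_k$, and let $D$ be the largest solution of (5.2). Rotational invariance gives $\mathbb EW^{-1}=k^{-1}H\otimes I$ for some $H\in\mathbb R^{q\times q}$. Proposition 5.5, applied in the basis where $M=\kappa I$, shows that $\mathbb EQ_j\le D_j$ and $H\succcurlyeq\kappa M^{-1}$. Summing (5.1) and (5.2) over the rows gives
$$
\sum\nolimits_j(1-\mathbb EQ_j)+\operatorname{tr}(M_0H)=kq,\qquad\sum\nolimits_j(1-D_j)+\kappa\operatorname{tr}(M_0M^{-1})=\kappa q.
$$
Subtracting, we obtain
$$
\sum\nolimits_j(D_j-\mathbb EQ_j)+\operatorname{tr}\big(M_0(H-\kappa M^{-1})\big)=(k-\kappa)q. \tag{6.1}
$$
Every term on the left is nonnegative, which proves part 1.

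*Part 2.* Put $\kappa=\kappa_K$, $\Delta=(K-\kappa)q$, and $L=K-k$. Let $D'$ and $M'$ describe the largest fixed point with parameter $\kappa+1$ and ridge $\varepsilon I$. Write $D_i'=1/(1+x)$, where $x=(\kappa+1)v_i^*M'^{-1}v_i$, and set $t=\Delta/x$.

Consider an auxiliary problem with $K$ columns, with row $i$ deleted, and with ridge $M_0=\varepsilon I+tv_iv_i^*$. Let $D$ and $M$ describe its largest fixed point with parameter $\kappa$. By (5.2), $D_i'v_iv_i^*\preccurlyeq M'/(\kappa+1)$, so
$$
M_0+\sum\nolimits_{j\ne i}D_j'v_jv_j^*\succcurlyeq\frac\kappa{\kappa+1}M'.
$$
Hence $D'\le F(D')$ in the auxiliary problem. It follows that $D\ge D'$ and $\kappa v_i^*M^{-1}v_i\le x$.

Using all $K$ columns, define
$$
B=(v_i\otimes I)^*\Big(\varepsilon I+\sum\nolimits_{j\ne i}z_jz_j^*\Big)^{-1}(v_i\otimes I)\in\mathbb R^{K\times K}.
$$
The Woodbury formula and (6.1), applied to the auxiliary problem, give
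$$
\mathbb E\operatorname{tr}\big(tB(I+tB)^{-1}\big)=t\,v_i^*Hv_i\le tx+\Delta=2\Delta.
$$
Thus the trace is at most $4\Delta$ with probability at least $1/2$. Let $r$ count the eigenvalues of $B$ above $1/t$, and let $\tau$ be the sum of the others. On this event, $r+t\tau\le8\Delta\le L-2$.

Let $\tilde B\in\mathbb R^{k\times k}$ be the analogue of $B$ built from the first $k$ columns. Restricting the maximum in $u^*W^{-1}u=\max_w(2u^*w-w^*Ww)$ to those columns shows that
$$
g^*\tilde Bg\le\min_{g'\in\mathbb R^L}\begin{bmatrix}g\\g'\end{bmatrix}^*B\begin{bmatrix}g\\g'\end{bmatrix}.
$$
So $\operatorname{tr}\tilde B$ is at most the trace-norm error of the Nyström approximation of $B$ from its last $L$ coordinates. The law of $B$ is rotationally invariant. Given the eigenvalues of $B$, that error is therefore distributed as the `NysSVD` error with $L$ Gaussian vectors. We apply (1.1) to $B^{1/2}$ with $p=2$; the case $r=0$ is trivial. On our event, the conditional mean of $\operatorname{tr}\tilde B$ is at most
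$$
\frac{L-1}{L-1-r}\,\tau\le\frac{L-1}{L-1-r}\cdot\frac{8\Delta-r}t\le\frac{8\Delta}t=8x.
$$
In the original problem, $Q_i=(1+g_i^*\tilde Bg_i)^{-1}$, where $g_i$ is independent of the other rows. Jensen's inequality gives $\mathbb EQ_i\ge\frac12(1+8x)^{-1}\ge D_i'/16$. Part 2 follows because $\kappa+1\le K$.

*Part 3.* We use the smallest singular value bound of Bandeira, Boedihardjo, and van Handel [BBvH23, Sec. 3]. Let $Y=B_0+\sum_l\gamma_lB_l$ be a tall matrix with $n\ge2$ rows, where the $\gamma_l$ are independent standard normals. Put $Y_{\rm free}=B_0\otimes1+\sum_lB_l\otimes s_l$, where the $s_l$ are free semicircular variables. With probability at least $1/2$,
$$
s_{\min}(Y)\ge s_{\min}(Y_{\rm free})-C'(v\sigma)^{1/2}\log^{3/4}n.
$$
Here $C'$ is universal, $s_{\min}(Y)=\inf_{\|\xi\|=1}\|Y\xi\|$, $v^2$ is the norm of the covariance matrix of the entries, and $\sigma^2=\max\{\|\sum_{l\ge1}B_l^*B_l\|,\|\sum_{l\ge1}B_lB_l^*\|\}$.

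Take $\kappa=(1+\eta)k$ in (5.2), and change basis so that $M=I$. Then $D_j\|v_j\|^2\le1/\kappa$. Form $Y$ by stacking $M_0^{1/2}\otimes I$ and the rows $\sqrt{D_j}\,z_j^*$ for $j\ne i$. We have $W_{-i}\succcurlyeq Y^*Y$, $\sigma\le1$, and $v^2\le1/\kappa$. Moreover, $B_0^*B_l=0$ for $l\ge1$, and
$$
\sum\nolimits_{l\ge0}B_l^*B_l\succcurlyeq(1-1/\kappa)I,\qquad\sum\nolimits_{l\ge1}B_lB_l^*\preccurlyeq(k/\kappa)I.
$$
Realize $s_l=\ell_l+\ell_l^*$, where the creation operators satisfy $\ell_l^*\ell_{l'}=\delta_{ll'}1$. The first inequality bounds $B_0\otimes1+\sum B_l\otimes\ell_l$ from below, and the second bounds the norm of $\sum B_l\otimes\ell_l^*$. Consequently,
$$
s_{\min}(Y_{\rm free})\ge\sqrt{1-1/\kappa}-(1+\eta)^{-1/2}\ge0.29\,\eta-1/k.
$$
If $C$ is large enough, then $W_{-i}\succcurlyeq(\eta^2/16)I$ with probability at least $1/2$. By (5.1) and Jensen's inequality,
$$
\mathbb EQ_i\ge\tfrac12\big(1+16\eta^{-2}k\|v_i\|^2\big)^{-1}\ge\eta^2D_i/32. \qquad ∎
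$$

## 7. Conclusion

The fixed-point equation (2.2) bounds the mean-square error of randomized block Krylov iteration for every matrix and every depth. For the singular vectors and the Frobenius norm, it also bounds the error from below, after a change in the block size and a constant factor. All of these results concern the untruncated approximation in exact arithmetic. We do not know whether the loss $k-\kappa_k=O(\log k)$ can be reduced to a constant, as in Theorem 4.1. We also leave open a lower bound with constant one and a shift in the block size that is independent of the depth.

## Appendix A. Expected determinants

A real polynomial is *real stable* if it does not vanish when all variables lie in the open upper half-plane. We use three standard facts [BB08, MSS15].

- If $Y$ is symmetric and each $C_j$ is psd, then $\det(Y+\sum_jy_jC_j)$ is real stable or zero.
- The operator $1+c\,\partial/\partial y_j$ with real $c$ preserves real stability.
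- Setting a variable to a real value gives a real stable polynomial or zero.

**Lemma A.1 (Logarithmic derivatives).** *Let $g(Y)=\mathbb E\det(Y+\sum_jz_jz_j^*)$ for independent, square-integrable vectors $z_j$. Fix $Y\succcurlyeq\theta I\succ0$, a psd matrix $C$, and a vector $u$. Define*
$$
a(y)=\partial_C\log g(Y+yC),\qquad\psi(y)=\partial_{uu^*}\log g(Y+yC).
$$
*At $y=0$, we have $a'\le0$, $\psi'\le0$, and $\psi''\le2\|C\|\,|\psi'|/\theta$.*

*Proof.* Assume $C\ne0$. Averaging over $z_j$ applies the operator $1+\partial_{C_j}$, where $C_j=\mathbb Ez_jz_j^*$. By the facts above, the polynomial
$$
g(Y+yC+suu^*)=g_0(y)+s\,g_1(y)
$$
is real stable, and $g_0$ has only real roots. Hence $a'\le0$. Since $g$ is positive on positive-definite matrices, these roots are at most $-\theta/\|C\|$.

We have $\psi=g_1/g_0$. If $\operatorname{Im}y>0$ and $\psi(y)\ne0$, the root $s=-1/\psi(y)$ cannot lie in the upper half-plane, so $\operatorname{Im}\psi(y)\le0$. A real rational function with this property has the form
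$$
\psi(y)=c_0-c_1y+\sum\nolimits_l\frac{b_l}{y+\rho_l},\qquad c_1,b_l\ge0.
$$
The poles are roots of $g_0$, so $\rho_l\ge\theta/\|C\|$. Now compare $\psi'(0)=-c_1-\sum b_l\rho_l^{-2}$ with $\psi''(0)=2\sum b_l\rho_l^{-3}$. ∎

*Proof of Lemma 5.3.* Discard any $z_j$ with $C_j=0$, and put $x_j=\|C_j\|$. Multiplying $C_0$ and every $z_jz_j^*$ by a common factor just below one makes the matrix inequality in the hypothesis strict. By continuity, we may therefore assume that
$$
C_0+\sum\nolimits_j\frac{C_j}{1+x_j}\preccurlyeq\alpha I,\qquad 0\le\alpha<\beta<h-2-2\log(h/2).
$$

We will turn on the random vectors gradually while lowering a multiple of the identity. For $0\le t\le1$, define $\theta(t)\in(2,h]$ and $c_j(t)\in[0,1]$ by
$$
h-\theta-2\log(h/\theta)=\beta t,\qquad c_j=\frac t{1+(1-t)x_j}.
$$
With $\gamma=1-2/\theta\in(0,1)$, these functions satisfy
$$
\dot\theta=-\frac\beta\gamma,\qquad\frac{\dot c_j}{(1+c_jx_j)^2}=\frac1{1+x_j}.
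$$
Let $f_t(Y)=\mathbb E\det(Y+\sum_jc_jz_jz_j^*)$, and let $\Gamma(t)$ be the value of $\nabla\log f_t$ at $Y=\theta I+tC_0$. Then $\Gamma$ is smooth and $\Gamma(0)=I/h$. We claim that
$$
\Gamma(t)\succcurlyeq I/h\quad\text{implies}\quad\dot\Gamma(t)\succ0. \tag{A.1}
$$
Granting (A.1), the inequality $\Gamma\succcurlyeq I/h$ persists up to $t=1$. By Lemma A.1, $\nabla\log f$ is decreasing in the psd order. Since $\theta(1)>2$, the conclusion follows.

To prove (A.1), fix a unit vector $u$ and put $\Phi=\partial_{uu^*}\log f_t$, viewed as a function of $Y$ and the $c_j$. Consider one index $j$, and abbreviate $C=C_j$, $c=c_j$, and $x=x_j$. Let $g$ be $f_t$ with $z_j$ omitted, and define $a$ and $\psi$ as in Lemma A.1. Then
$$
f_t=g\,(1+ca),\qquad\Phi=\psi+\frac{c\,\psi'}{1+ca}.
$$
The assumption $\Gamma\succcurlyeq I/h$ gives
$$
a\ge a+\frac{ca'}{1+ca}=\partial_C\log f_t=\operatorname{tr}(C\Gamma)\ge x.
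$$
In particular, $c/(1+ca)\le1/x$. Lemma A.1 now yields
$$
\partial_C\Phi=\psi'+\frac{c\,\psi''}{1+ca}-\frac{c^2\psi'a'}{(1+ca)^2}\le\psi'+\frac2\theta|\psi'|=\gamma\psi'.
$$
Since $\psi'\le0$ and $a\ge x$, it follows that
$$
\dot c\,\frac{\partial\Phi}{\partial c}=\frac{\dot c\,\psi'}{(1+ca)^2}\ge\frac{\psi'}{1+x}\ge\frac{\partial_C\Phi}{\gamma(1+x)}.
$$
We sum over $j$ and use the fact, from Lemma A.1, that $\partial_E\Phi\le0$ for every psd matrix $E$:
$$
u^*\dot\Gamma u\ge\frac1\gamma\Big(-\beta\,\partial_I\Phi+\partial_{C_0}\Phi+\sum\nolimits_j\frac{\partial_{C_j}\Phi}{1+x_j}\Big)\ge\frac{\beta-\alpha}\gamma\,(-\partial_I\Phi).
$$
Last, $f_t$ is affine in the direction $uu^*$, so $-\partial_I\Phi\ge-\partial_{uu^*}\Phi=\Phi^2\ge h^{-2}$. This proves (A.1). ∎

## Appendix B. Proof of Corollary 5.2

For $1\le s\le q$, put $t_s=\sigma_{sb+1}^2$ and $\pi_{js}=\min\{\sigma_j^2/t_s,\,t_s/\sigma_j^2\}$. Put $\pi_{j0}=0$. Then $\sum_j\pi_{js}\le\Lambda$. For $s<q$, the $b$ indices $sb<j\le(s+1)b$ each have $\pi_{js}\ge t_{s+1}/t_s$, so $t_{s+1}/t_s\le\Lambda/b\le1/2$.

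Choose the basis
$$
\phi_q(\sigma)=\sigma/\sqrt{t_q},\qquad\phi_s(\sigma)=(\sigma^2/t_s)\,\phi_{s+1}(\sigma)\quad\text{for }s<q,
$$
and set $y_j=v_j/(1+\|v_j\|^2)^{1/2}\in[0,1]^q$. The entries of $y_j$ peak at $s=\min\{\lceil j/b\rceil,q\}$. Moving away from the peak, a step between positions $l$ and $l+1$ multiplies the entry by $\pi_{jl}$. This factor is at most $1/2$ after the first step on either side. Hence
$$
\|y_j\|_1\le y_{js}(1+2\pi_{j,s-1}+2\pi_{js})\le5y_{js}.
$$

Fix $l$. The preceding estimates give
$$
y_{jl}\|y_j\|_1\le\begin{cases}5\pi_{j,l-1},&j\le(l-1)b,\\1+2\pi_{j,l-1}+2\pi_{jl},&(l-1)b<j\le lb,\\5\pi_{jl},&j>lb.\end{cases}
$$
For $l=q$, the last case uses $y_{jq}^2\le\sigma_j^2/t_q=\pi_{jq}$. Thus every row sum of the nonnegative symmetric matrix $\sum_jy_jy_j^*$ is at most $b+10\Lambda\le\kappa_k$. Proposition 5.5 applies with $M_0=0$ and $\nu=1$, and it gives
$$
\mathbb E\|A-\hat A\|_{\rm F}^2\le\sum_j\frac{\sigma_j^2}{1+\|v_j\|^2}=t_q\sum_jy_{jq}^2\le k\,t_q. \qquad ∎
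$$

## References

[AGH25] D. Akhtiamov, R. Ghane, and B. Hassibi, *A precise performance analysis of the randomized singular value decomposition*, arXiv:2510.06490.

[BB08] J. Borcea and P. Brändén, *Applications of stable polynomials to mixed determinants: Johnson's conjectures, unimodality, and symmetrized Fischer products*, Duke Math. J., 143 (2008).

[BBvH23] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023).

[BN23] A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, arXiv:2304.03191.

[CEMMR25] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, *Does block size matter in randomized block Krylov low-rank approximation?*, arXiv:2508.06486.

[DLLM20] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, *Precise expressions for random projections: Low-rank approximation and randomized Newton*, NeurIPS, 2020.

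[DR22] M. Dereziński and E. Rebrova, *Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition*, arXiv:2208.09585.

[DRVW06] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006).

[EW26] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096.

[HMT11] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[KS26] D. Kressner and N. Shao, *Sharp bounds for cluster robustness of randomized small-block Lanczos methods*, arXiv:2612.20030.

[Lou21] C. Louart, *Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control*, arXiv:2109.02644.

[MM15] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, NeurIPS, 2015.

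[MMM24] R. A. Meyer, C. Musco, and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, SODA, 2024.

[MSS15] A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math., 182 (2015).

[TW23] J. A. Tropp and R. J. Webber, *Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications*, arXiv:2306.12418.

[Z+26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matrix-vector complexity of low-rank approximation*, arXiv:2609.35840.
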